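\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\T}{\mathbf{true}}
\newcommand{\sep}{\mathrel{*}}
\newcommand{\wand}{\mathrel{-\kern-.2em *}}
\newcommand{\pto}{\hookrightarrow}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\tow}{\mathit{tower}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\In}{\mathit{In}}

\title{The Limits of Gracefulness in Dynamic Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heap manipulating command is \emph{graceful} if every first-order postcondition has a first-order weakest precondition. De Boer, Hiep and de Gouw showed that the basic instructions of separation logic are graceful. This paper proves a converse, for finite heaps of fixed-size records and commands that compare addresses only for equality. Assertions may use any theory of data and Presburger arithmetic on addresses. If memory safety of a command is first-order, or merely decidable by circuits of constant depth and polynomial size, then the command has a bounded footprint. The best such bound is a tower of exponentials of height linear in the quantifier rank. If records have at least two pointer fields, a command is graceful exactly when it is equivalent to a loop-free combination of first-order tests, choices, assignments, heap updates and heap clears. For such records and any renaming-invariant predicate $\varphi$, each of the operators $\varphi\sep(\cdot)$ and $\varphi\wand(\cdot)$ preserves first-order definability exactly when $\varphi$ is first-order and its models have bounded size. The proofs rest on a switching lemma in which circuits are simplified by adding garbage to the heap.
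\end{abstract}

\section{Introduction}

This paper determines how much of the weakest precondition calculus of separation logic (SL) \cite{Reynolds} can be carried out in first-order logic.

In dynamic separation logic (DSL) \cite{DSL}, the formula $[S]p$ is the weakest precondition under which the command $S$ does not fail and, if it terminates, establishes $p$. The usual axioms resolve this modality with the separating conjunction $\sep$ and the separating implication $\wand$, both of which quantify over heaps. De Boer, Hiep and de Gouw resolve it instead with two operations, \emph{heap update} and \emph{heap clear}, that act on $p$ like substitutions. Their calculus is \emph{graceful}: if $S$ is a basic instruction and $p$ is first-order, then so is the resulting precondition.

One would like the same for larger units, such as a procedure that works on a linked data structure, or a call specified by a contract. It is well known that first-order logic cannot express reachability, and this rules out the traversal of a plain list. It does not settle the general question, because a data structure can contain redundant information. Suppose, for example, that a list has an index cell for every pair of its nodes. A first-order formula can say that the index is a linear order whose successor relation is the list, and can thereby define reachability (the device goes back to Tait \cite{Tait}). Some combination of indexes, ghost fields and arithmetic might thus make an unbounded procedure graceful.

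The main contribution of this paper is a proof that no such combination exists. We consider finite heaps of records with $k$ pointer fields, and commands with arbitrary control flow and data that compare addresses only for equality. Assertions may use any first-order theory of the data, and linear arithmetic on addresses.

\begin{itemize}
\item If $[S]\T$ is first-order, then $S$ needs only a bounded number of cells (Theorem~\ref{thm:foot}). The same holds if $[S]\T$ is decided by non-uniform circuits of constant depth and polynomial size.
\item For $k\ge2$, a command is graceful if and only if it is equivalent to a loop-free program made of first-order tests, choices, assignments, heap updates and heap clears (Theorem~\ref{thm:main}). In this sense the two operations of \cite{DSL} generate all graceful commands.
\item For $k\ge 2$ and any predicate $\varphi$ that is invariant under renaming of addresses, $\varphi\sep(\cdot)$ can be eliminated in front of all first-order assertions if and only if $\varphi\wand(\cdot)$ can, if and only if $\varphi$ is first-order and has models of bounded size (Theorem~\ref{thm:conn}).
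\end{itemize}

The obstacle to gracefulness turns out to be local reasoning itself. A command that is safe on a heap remains safe when unreachable cells are added, and these cells may point into the data structure and imitate its indexes. We show that for every circuit of constant depth and polynomial size there is such garbage, after which a bounded number of cells determines the output (Theorem~\ref{thm:garbage}). For a formula of quantifier rank $q$ our bound is a tower of exponentials of height $O(q)$, and we construct data structures for which a tower of height $\Omega(q)$ is attained. We also obtain a preservation theorem that is known to fail for finite relational structures in general.

\section{Syntax and semantics}\label{sec:sem}

Locations are integers. Fix $k\ge1$ and an arbitrary first-order structure $D$ of \emph{data}, with equality. A \emph{record} is an element of $\Z^k\times D$. A \emph{heap} $h$ is a finite partial function from locations to records; we write $h(u)=\bot$ if $u\notin\dom(h)$, and $|h|$ for the number of cells. Disjoint union is denoted by $\uplus$, and the subheap on a set $K$ by $h|_K$. A \emph{store} $s$ gives values to location variables and data variables, and $(h,s)$ is a \emph{state}.

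\emph{First-order assertions} are built with the logical connectives and quantifiers of both sorts from the following atoms: $(x\pto r)$, which says that the cell $x$ holds the record given by the tuple of variables $r$; the atomic formulas of $D$; equalities of locations; and linear inequalities and congruences between locations. An assertion without atoms of the last kind is \emph{pure}. All our results also hold if `first-order' is read as `pure' throughout. We write $u.i$ for the $i$th pointer field of $u$. An equation such as $u.2.1=w$ abbreviates a pure assertion that is false if one of the cells it reads is unallocated.

A \emph{predicate} is any set of states that depends on finitely many variables. It is \emph{invariant} if it is closed under all permutations of the locations. Every predicate defined without address arithmetic is invariant, even if it uses separating connectives or recursion. As usual, $h,s\models p\sep q$ iff $h=h_1\uplus h_2$ with $h_1,s\models p$ and $h_2,s\models q$. Further, $h,s\models p\wand q$ iff $h\uplus g,s\models q$ for all $g$ disjoint from $h$ with $g,s\models p$.

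The set $\loc(h)$ consists of $\dom(h)$ and all pointers stored in $h$. The set $\loc(h,s)$ also contains the values of the location variables of the predicate or command at hand. A heap $g$ is \emph{garbage} for $(h,s)$ if $\dom(g)\cap\loc(h,s)=\emptyset$. Note that garbage may point into $h$.

A \emph{command} $S$ is a transition relation that reads and changes only a finite set $X$ of variables. If $\langle S,h,s\rangle\Rightarrow(h',s')$, then $(h',s')$ is an \emph{outcome} of $(h,s)$. The state $(h,s)$ is \emph{safe} unless $\langle S,h,s\rangle\Rightarrow\mathbf{fail}$. It satisfies $[S]p$ iff it is safe and all its outcomes satisfy $p$. We require the following variant of the locality conditions of Yang and O'Hearn \cite{YO}.

\begin{description}
\item[C1] The transition relation is closed under permutations of the locations.
\item[C2] Let $(h,s)$ be safe and $f$ disjoint from $h$. Then $(h\uplus f,s)$ is safe and all its outcomes have the form $(h'\uplus f,s')$. For given $h'$ and $s'$, whether $(h'\uplus f,s')$ is defined and is such an outcome depends on $f$ only through $\dom(f)\cap(\loc(h,s)\cup\loc(h',s'))$.
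\item[C3] If $g$ is garbage for $(h,s)$ and $(h\uplus g,s)$ is safe, then $(h,s)$ is safe.
\end{description}

A \emph{program} is built from assignment, look-up, mutation, allocation, de-allocation and $\mathbf{fail}$ by sequencing, conditionals, choice, loops and recursion. It may compute freely on data, but can only copy, dereference and test equality of locations. As in \cite{Reynolds,DSL}, access to an unallocated cell fails, and allocation may return any unallocated location.

\begin{lemma}[Programs]
Every program is a command.
\end{lemma}
\begin{proof}
{\bf C1} holds for each step of a run. If $(h,s)$ is safe, then by induction on their length the runs from $(h\uplus f,s)$ are exactly the runs from $(h,s)$ that never allocate in $\dom(f)$, with $f$ added to every heap. This gives the first part of {\bf C2}. Let $f$ and $f'$ allocate the same locations of $M=\loc(h,s)\cup\loc(h',s')$, and take a run from $(h,s)$ to $(h',s')$ that never allocates in $\dom(f)$. It involves finitely many locations. Rename those outside $M$ so that they avoid $\dom(f')$. The renamed run never allocates in $\dom(f')$, which proves the second part. For {\bf C3}, rename a failing run from $(h,s)$, fixing $\loc(h,s)$, so that it involves no location of $\dom(g)$. It then still fails when $g$ is added.
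\end{proof}

The heap update $\langle x\rangle:=r$ and the heap clear $\langle x\rangle:=\bot$ set the content of $x$, whether or not $x$ is allocated. Their modalities commute with the logical connectives (after renaming bound variables), leave heap-independent atoms unchanged, and satisfy
\begin{align*}
[\langle x\rangle:=r](y\pto r')&\equiv(x=y\wedge r=r')\vee(x\ne y\wedge y\pto r'),\\
[\langle x\rangle:=\bot](y\pto r')&\equiv x\ne y\wedge y\pto r'.
\end{align*}
These are the equivalences of \cite{DSL}, written for records.

\begin{definition}
A command $S$ is \emph{graceful} if $[S]p$ is equivalent to a first-order assertion for every first-order $p$. It is \emph{elementary} if there are first-order $\alpha,\beta_1,\dots,\beta_m$, auxiliary variables $\bar z$, and finite sequences $W_1,\dots,W_m$ of simple assignments, heap updates and heap clears, such that for every predicate $p$ not depending on $\bar z$,
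\begin{equation}\label{eq:elem}
[S]p\;\equiv\;\alpha\wedge\bigwedge_{j=1}^m\forall\bar z\,(\beta_j\to[W_j]p).
\end{equation}
\end{definition}

An elementary command is thus equivalent to the loop-free program `assert $\alpha$; choose $j$ and $\bar z$ satisfying $\beta_j$; execute $W_j$'. By the equivalences above it is graceful.

\section{A switching lemma for heaps}\label{sec:switch}

For finite sets $L\subseteq\Z$ and $\Delta\subseteq D$, let $H(L)$ be the set of heaps $h$ with $\loc(h)\subseteq L$ and all data in $\Delta$. We leave $\Delta$ implicit in the notation. A \emph{circuit} on $H(L)$ has as inputs the tests `$h(u)=r$', where $u\in L$ and $r$ is a record or $\bot$. Its gates are negations, and conjunctions and disjunctions of unbounded fan-in.

A predicate $P$ is \emph{$(d,c)$-shallow} if the following holds for every finite $\Delta$, every $L$ of sufficiently large size, and every store $s$ that gives the variables of $P$ values in $L\cup\Delta$: the function $h\mapsto P(h,s)$ on $H(L)$ has a circuit of depth at most $d$ with at most $|L|^c$ gates. It is \emph{shallow} if it is $(d,c)$-shallow for some positive integers $d,c$.

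\begin{lemma}[Assertions as circuits]\label{lem:fo}
A first-order assertion $p$ of quantifier rank $q$ is $(d,c)$-shallow with $d=O(q+1)$ and $c=(k+1)2^q+1$.
\end{lemma}
\begin{proof}
Let $N=|L|$. Constants in size estimates may depend on $p$ and $|\Delta|$. Put the Boolean combinations between quantifiers in disjunctive normal form, so that $p$ has depth $O(q+1)$. Substitute the values of the free data variables. Replace each data quantifier by the conjunction or disjunction of its instances, and evaluate the data atoms; a points-to atom with a datum outside $\Delta$ is false. By induction, each subformula has only a constant number of distinct instances. So, after removing duplicates, the result has constant size.

Replace each atom $(x\pto\bar y,\delta)$ by the disjunction of the formulas $x=u\wedge\bar y=\bar a\wedge(h(u)=(\bar a,\delta))$ over $u\in L$ and $\bar a\in L^k$, and regard the tests as propositional variables. The size is now $O(N^{k+1})$.

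We remove the location quantifiers, innermost first, by Cooper's method \cite{Cooper}. In $\exists x\,\psi$, rescale and add a congruence so that $x$ has coefficient $\pm1$ wherever it occurs. Each inequality in $x$ is then $x\ge e$ or its negation, for $e$ in some set $A$ of linear terms. Let $m$ be the least common multiple of the moduli. The truth of $\psi$ depends on $x$ only through these comparisons and $x\bmod m$. Hence $\exists x\,\psi$ is equivalent to the disjunction of $\psi[e+j/x]$ over $e\in A\cup\{0\}$ and $|j|\le m$. Coefficients and moduli are bounded in terms of $p$, since $L$ affects only constant terms. So each level of quantifiers at most squares the size, up to a constant factor, and adds $O(1)$ to the depth. Finally, evaluate the arithmetic atoms in $s$.
\end{proof}

Let $F$ be a Boolean function on $H(L)$. A \emph{certificate} for $F$ at $h$ is a set $K\subseteq L$ such that $F(h')=F(h)$ for all $h'\in H(L)$ that agree with $h$ on $K$ (agreement includes the value $\bot$). We call $F$ \emph{$b$-local} if it has a certificate of size at most $b$ at every heap. A \emph{restriction} $\rho=(U,g)$ consists of a set $U\subseteq L$ and a heap $g\in H(L)$ with $\dom(g)\cap U=\emptyset$. It turns $F$ into the function $F^\rho(h)=F(h\uplus g)$ on $H(U)$. Restrictions compose, and they preserve $b$-locality.

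A \emph{term} $\tau$ is a conjunction of tests $h(u)=r$ at distinct locations $u$, its \emph{cells}. Its \emph{width} is the number of cells, and $\loc(\tau)$ is the set of all locations it mentions. A \emph{$t$-DNF} is a disjunction of terms of width at most $t$. If $F$ is $t$-local, then both $F$ and $\neg F$ are $t$-DNFs.

As a simple example, $\exists u\,(u.1=x)$ has no small certificate when it is false, but one garbage cell makes it true. On the other hand, garbage cannot make $x.1.1=y$ true, but all its terms read the cell $x$. The next lemma shows that, for a suitable restriction, these are the only two possibilities. It is important that $\kappa$ does not depend on $\Delta$.

\begin{lemma}[Planting]\label{lem:plant}
Let $t,c\ge1$, $v=(k+1)t$, $m=8(c+v+1)$ and $\kappa=t\,(v+1)!\,(m+v)^{v+1}$. Let $N=|L|$ be sufficiently large in terms of $k,t,c,|\Delta|$. For any family of at most $N^c$ $t$-DNFs there is a restriction $\rho=(U,g)$ with $|U|=\lfloor N^{1/(8v)}\rfloor$ such that, for each member $F$, one of the following holds:
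\begin{itemize}
\item $F^\rho$ is constantly true;
\item some $K_F\subseteq U$ of size at most $\kappa$ contains a cell of every term $\tau$ of $F$ that has width exactly $t$ and satisfies $\loc(\tau)\subseteq U$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $n=\lfloor N^{1/(8v)}\rfloor$. For $C\subseteq L$, a \emph{$C$-term} is a term $\tau$ of width $t$ with $C\subseteq\loc(\tau)$ and no cell in $C$. Its \emph{private} locations are those in $\loc(\tau)\setminus C$; they include its cells. Note that $|C|\le|\loc(\tau)|\le v$. A \emph{$C$-class} is an orbit of $C$-terms under the permutations of $L$ that fix $C$ pointwise. For each $C$ there are at most $R$ classes, where $R$ depends only on $k,t,|\Delta|$. A class whose members have $j$ private locations has at most $N^j$ members. Call a class \emph{dense} for $F$ if at least a fraction $N^{-1/4}$ of its members are terms of $F$, and \emph{sparse} otherwise.

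\emph{Choice of $U$.} We claim that some $U$ of size $n$ has the following property.
\begin{quote}
$(\dagger)$ There are no $F$ and $C$ for which $m$ terms of $F$, all in sparse $C$-classes, have pairwise disjoint sets of private locations contained in $U$.
\end{quote}
Choose $U$ uniformly at random. It contains a given set of size $j$ with probability at most $(n/N)^j$. Give a $C$-term with $j$ private locations the weight $(n/N)^j$. The terms of $F$ in one sparse class have total weight at most $N^{j-1/4}(n/N)^j\le N^{-1/8}$. So a given pair $F,C$ violates $(\dagger)$ with probability at most $(RN^{-1/8})^m=R^mN^{-c-v-1}$. There are at most $N^c(N+1)^v$ pairs, which proves the claim. Fix such a $U$.

\emph{Choice of $g$.} For each $C\subseteq U$ and each $C$-class, we \emph{plant} $\lceil\sqrt N\rceil$ members of the class, one after another. Each is chosen uniformly among the members whose private locations are \emph{unused}, that is, neither in $U$ nor private to a term planted earlier. At most $n+vR(n+1)^v\lceil\sqrt N\rceil\le N^{2/3}$ locations are ever used. A uniform member of a class has a used private location with probability at most $vN^{2/3}/(N-v)$. So if the class is dense for $F$, then, whatever the earlier choices, the next planted member is a term of $F$ with probability at least
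\[
N^{-1/4}-vN^{2/3}/(N-v)\ \ge\ \tfrac12N^{-1/4}.
\]
The probability that none of them is a term of $F$ is at most $\exp(-\frac12N^{1/4})$. By a union bound we can fix the choices so that a term of $F$ is planted whenever some $C$-class with $C\subseteq U$ is dense for $F$. Let $g$ consist of the cells to which the planted terms assign records. The cells of different planted terms are distinct and lie outside $U$. Hence $h\uplus g$ satisfies every planted term, for every $h\in H(U)$.

\emph{Choice of $K_F$.} Suppose that $F^\rho$ is not constantly true. Then all $C$-classes with $C\subseteq U$ are sparse for $F$. Among the terms of $F$ of width $t$ with $\loc(\tau)\subseteq U$, take a maximal collection with pairwise disjoint sets of cells, and let $K_F$ be the set of all their cells. By maximality, $K_F$ contains a cell of every such term.

Suppose that the collection has more than $(v+1)!\,(m+v)^{v+1}$ members. Pad each $\loc(\tau)$ to size $v+1$ with dummy elements of its own. By the sunflower lemma \cite{ER}, among more than $w!\,(a-1)^w$ sets of size $w$ there are $a$ sets whose pairwise intersections all coincide. So we find $m+v$ members whose sets $\loc(\tau)$ pairwise intersect in the same set $C\subseteq U$. At most $v$ of them have a cell in $C$. The others are $C$-terms with pairwise disjoint sets of private locations in $U$, contradicting $(\dagger)$. Hence $|K_F|\le\kappa$.
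\end{proof}

The garbage may satisfy many other terms in part. We need no control over these, because they become shorter. As in the argument of Furst, Saxe and Sipser \cite{FSS}, we can proceed by induction on the width.

\begin{lemma}[Switching]\label{lem:switch}
For $t\ge0$ and $c\ge1$ there is a number $b(t,c)$, bounded by an elementary function of $k,t,c$, with the following property. For every $\Delta$, all sufficiently large $N=|L|$, and any family of at most $N^c$ $t$-DNFs, some restriction $(U,g)$ makes all members $b(t,c)$-local and satisfies $|U|\ge N^{1/a_t}$, where $a_t=(9k+9)^t\,t!$.
\end{lemma}
\begin{proof}
A $0$-DNF is constant, so $b(0,c)=0$. For $t\ge1$ take $\rho=(U,g)$ from Lemma~\ref{lem:plant}, and put $n=|U|\ge N^{1/(9v)}$. We can ignore the members that have become constantly true. For any other $F$, and any assignment $\sigma$ of $\bot$ or records over $U$ and $\Delta$ to the locations in $K_F$, let $F_\sigma(h)$ be the value of $F^\rho$ on $h$ overwritten by $\sigma$.

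Then $F_\sigma$ is a $(t-1)$-DNF. Indeed, consider a term of $F$ of width $t$. If it has a cell outside $U$, then $g$ decides that test. If its cells are in $U$ but it mentions a pointer outside $U$, it is false on $H(U)$. Otherwise it has a cell in $K_F$, and $\sigma$ decides that test.

There are at most $N^c(|\Delta|n^k+1)^\kappa\le n^{c'}$ functions $F_\sigma$, where $c'=9vc+(k+1)\kappa$. By induction, a further restriction $(U',g')$ makes them all $b(t-1,c')$-local. Given $h\in H(U')$, let $\sigma$ be the contents of $h\uplus g'$ on $K_F$. Then $K_F\cap U'$, together with a certificate for the restricted $F_\sigma$ at $h$, is a certificate for the restricted $F$ at $h$. So we put $b(t,c)=\kappa+b(t-1,c')$. Since $c'\le(c+v)^{O(v)}$, we have $b(t,c)\le(c+v)^{O(v)^t}$. Finally, $a_t=9v\,a_{t-1}$.
\end{proof}

Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$.

\begin{theorem}[Garbage theorem]\label{thm:garbage}
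Let $P$ be an invariant $(d,c)$-shallow predicate with $\ell$ variables. There is a number $b\le\tow(O(d)+\log^*(k+c+\ell))$ with the following property. For all finite $M\subseteq\Z$ and $\Delta\subseteq D$, and every store $s$ that gives these variables values in $M\cup\Delta$, there is a heap $g$ with $\dom(g)\cap M=\emptyset$ such that $h\mapsto P(h\uplus g,s)$ is $b$-local on $H(M)$.
\end{theorem}
\begin{proof}
Take $L$ very large, and consider together the circuits for all assignments of values in $L\cup\Delta$ to the variables. They have at most $|L|^{c+\ell}$ gates. Their inputs are $1$-local. Suppose that a restriction to $U$ has made all gates up to some depth $t$-local, and that the total number of gates is at most $|U|^{c_1}$. Each gate of the next layer is then a $t$-DNF or the negation of one. By Lemma~\ref{lem:switch}, a further restriction makes that layer $b(t,c_1)$-local, and replaces $c_1$ by $a_tc_1$. The new parameters are bounded by a fixed elementary function of $k$ and the old ones. After $d$ steps we have a restriction $(U,g_0)$ under which all outputs are $b$-local, with $b$ as stated. Moreover $|U|$ is at least a fixed positive power of $|L|$, so we may assume $|U|\ge|M|$.

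Choose a permutation $\pi$ with $\pi(M)\subseteq U$. The function $h\mapsto P(h\uplus g_0,\pi s)$ is one of the outputs. It is $b$-local on $H(U)$, and hence on $H(\pi M)$. By invariance, $g=\pi^{-1}g_0$ is as required.
\end{proof}

Since $b$ depends on neither $M$ nor $\Delta$, we tacitly choose $\Delta$ below to contain all the data of the states under discussion.

\section{Characterization of gracefulness}\label{sec:char}

We first bound the number of cells that a graceful command needs, and then the number that it allocates or de-allocates. The characterizations follow from these two bounds.

\subsection{Footprints}

A command has a \emph{bounded footprint} if there is a $b$ such that for every safe state $(h,s)$ there is a subheap $h_0\subseteq h$ with $|h_0|\le b$ for which $(h_0,s)$ is safe. By {\bf C2}, the rest of $h$ is then left untouched. The next theorem applies to sufficient preconditions as well as to weakest ones.

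\begin{theorem}[Bounded footprint]\label{thm:foot}
Let $S$ be a command, and let $p$ be an invariant shallow predicate that is preserved under adding garbage and implies $[S]\T$. Let $b$ be the bound of Theorem~\ref{thm:garbage} for $p$. Then every state satisfying $p$ has a safe subheap with at most $b$ cells. In particular, if $[S]\T$ is shallow, then $S$ has a bounded footprint.
\end{theorem}
\begin{proof}
Let $h,s\models p$, and let $M=\loc(h,s)$, counting the variables of both $p$ and $S$. Take $g$ from Theorem~\ref{thm:garbage}, and a certificate $K$ at $h$ with $|K|\le b$. Since $g$ is garbage, $h\uplus g,s\models p$. The heap $h|_K$ agrees with $h$ on $K$, so $h|_K\uplus g,s\models p$. This state is therefore safe, and by {\bf C3} so is $(h|_K,s)$. For the last claim, $[S]\T$ is invariant by {\bf C1} and preserved under adding garbage by {\bf C2}.
\end{proof}

Recall that a predicate is \emph{precise} if, in any state, at most one subheap satisfies it. The usual predicates for lists and trees are precise. The following corollary says that no precise data structure of unbounded size can be recognized within a larger heap by a first-order assertion.

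\begin{corollary}[Precise predicates]
If $\varphi$ is invariant and precise, and $\varphi\sep\T$ is shallow, then the models of $\varphi$ have bounded size.
\end{corollary}
\begin{proof}
Let $h,s\models\varphi$, and take $g$ and $K$ as in the last proof, for $p=\varphi\sep\T$. Some subheap of $h|_K\uplus g$ satisfies $\varphi$. It is also a subheap of $h\uplus g$, so it equals $h$ by precision. Thus $\dom(h)\subseteq K$.
\end{proof}

\subsection{Allocation and de-allocation}

A command that builds a long list is always safe, so Theorem~\ref{thm:foot} says nothing about it. We show that such a command can be used to guess a set of locations, by letting its new cells land on dangling pointers. A guessed set can in turn certify reachability, by a standard argument (see \cite{AF}). Given a formula $\mu(u)$, whose solutions we call \emph{marked}, and a formula $E(u,u')$, let $\Path(\mu,E,y,z)$ be
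\[
\mu(y)\wedge\forall u\Bigl(\mu(u)\wedge u\ne z\to\exists u'\bigl(\mu(u')\wedge u'\ne y\wedge\forall u''(\mu(u'')\to(E(u'',u')\leftrightarrow u''=u))\bigr)\Bigr).
\]

\begin{lemma}[Path certificates]\label{lem:path}
Let $E$ define a finite relation. If $\Path(\mu,E,y,z)$ holds, then there is an $E$-path of marked locations from $y$ to $z$. Conversely, it holds if the marked locations are $y=u_1,\dots,u_n=z$, all distinct, and for $j>1$ we have $E(u_i,u_j)$ iff $j=i+1$.
\end{lemma}
\begin{proof}
Start at $y$ and repeatedly pass from $u$ to a witness $u'$, until $z$ is reached. No location is visited twice, because no witness is $y$ and each witness has only one marked predecessor. As $E$ is finite, the walk ends. The converse is immediate.
\end{proof}

For the rest of this section let $k\ge2$. With fresh variables $y,z,w_0,w_1$, let $\theta$ be the pure assertion $\Path(\mu,E,y,z)$ in which $E(u,u')$ is $u.1=u'$ and $\mu(u)$ is
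\[
(u.2.1=w_0\ \wedge\ u.2.2\text{ is allocated})\ \vee\ (u.2.1=w_1\ \wedge\ u.2.2\text{ is unallocated}).
\]
Informally, $u$ watches the location $u.2.2$, the field $u.2.1$ records whether that location was allocated initially, and $u$ is marked if this has changed.

\begin{lemma}[Bounded change]\label{lem:change}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $S$ is a command and $[S]\neg\theta$ is shallow, then the size of the symmetric difference $\dom(h)\mathbin{\triangle}\dom(h')$ is bounded, over all outcomes $(h',s')$ of safe states $(h,s)$.
\item[(b)] If $\varphi$ is an invariant predicate and $\varphi\sep\theta$ is shallow, then the models of $\varphi$ have bounded size.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat both parts together. Let $P$ be $\neg[S]\neg\theta$ in (a) and $\varphi\sep\theta$ in (b). It is invariant and shallow. To prevent the garbage from creating marks, we apply Theorem~\ref{thm:garbage} through an encoding.

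A \emph{virtual} cell holds a triple $(l,r,o)$ of a location $l$, its \emph{link}, an ordinary record $r$, and a bit $o$. So virtual heaps are heaps with $k+1$ pointer fields and data in $D\times\{0,1\}$. Write $u^{(j)}=4u+j$ for $j=0,1,2$, and extend $(\cdot)^{(0)}$ to records and heaps. Give $w_0,w_1$ the values $3,7$. The encoding $\enc$ replaces a virtual cell $u\mapsto(l,r,o)$ by the cells
\[
u^{(1)}\mapsto(l^{(1)},u^{(2)}),\qquad u^{(2)}\mapsto(w_o,u^{(0)}),\qquad\text{and, if }o=1,\quad u^{(0)}\mapsto r^{(0)}.
\]
In the first two, any further pointer fields are $w_0$ and the datum is that of $r$. On stores, $\enc$ applies $(\cdot)^{(0)}$ to the location variables of $S$ or $\varphi$, and $(\cdot)^{(1)}$ to $y$ and $z$. Put $\hat P(\hat h,\hat s)=P(\enc(\hat h),\enc(\hat s))$.

This predicate is invariant, since a permutation $\pi$ lifts to the permutation $u^{(j)}\mapsto\pi(u)^{(j)}$ that fixes all other locations. It is shallow, since $\enc$ maps heaps on $N$ locations to heaps on $3N+2$ locations, and each test on $\enc(\hat h)$ is a constant or a disjunction of tests on one virtual cell. Let $b$ be the bound of Theorem~\ref{thm:garbage} for $\hat P$.

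In (a), let $(h',s')$ be an outcome of a safe state $(h,s)$. In (b), let $h,s\models\varphi$ and $(h',s')=(\emptyset,s)$. Let $u_1,\dots,u_n$ enumerate $\dom(h)\mathbin{\triangle}\dom(h')$, and suppose that $n\ge b+2$. Put $M=\loc(h,s)\cup\loc(h',s')$. Define a virtual heap $\hat h\in H(M)$ with domain $\dom(h)\cup\dom(h')$ as follows. A cell $u\in\dom(h)$ has $r=h(u)$ and $o=1$. Every other cell has $o=0$ and an arbitrary record over $M$. The links of $u_1,\dots,u_n$ form a cycle in this order, and the remaining cells link to themselves. Let $\hat s=s[y:=u_1][z:=u_n]$, and take $\hat g$ from Theorem~\ref{thm:garbage} for $M$ and $\hat s$.

\emph{$\hat P$ holds of $\hat h\uplus\hat g$.} We have $\enc(\hat h\uplus\hat g)=h^{(0)}\uplus f$, where $f$ allocates no $u^{(0)}$ with $u\in M$. In (a), $h'^{(0)}\uplus f$ is the heap of an outcome, by {\bf C1} and {\bf C2} (compare $f$ with the empty heap). In (b), it is what remains after removing the model $h^{(0)}$ of $\varphi$. In this heap the cells with first field $w_0$ or $w_1$ are exactly the cells $u^{(2)}$, and $u^{(2)}$ is the second field of $u^{(1)}$ only. So the marked locations are those $u^{(1)}$ for which the allocation status of $u^{(0)}$ has changed, namely $u_1^{(1)},\dots,u_n^{(1)}$. By Lemma~\ref{lem:path}, $\theta$ holds.

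\emph{There is no small certificate at $\hat h$.} A set of size at most $b$ omits some $u_i$ with $i<n$. Change the link of $u_i$ to $u_i$ itself. The encoding is now $h^{(0)}\uplus f'$, and in $f'$ the first fields lead from $y$ into a loop without passing through $z$. In (a), the state is safe and every outcome contains $f'$, by {\bf C2}. So $\theta$ fails in every outcome. In (b), $\theta$ fails in every subheap. In both cases $\hat P$ has become false. This contradicts $b$-locality, and hence $n\le b+1$.
\end{proof}

\subsection{Graceful commands}

Call a command \emph{bounded} if it has a bounded footprint and satisfies the conclusion of Lemma~\ref{lem:change}(a).

\begin{theorem}[Characterization of graceful commands]\label{thm:main}
Let $k\ge2$ and let $S$ be a command.
\begin{enumerate}
\item[(a)] $S$ is graceful if and only if it is elementary.
\item[(b)] $[S]p$ is shallow for all first-order $p$ if and only if $S$ is bounded. It suffices that $[S]\T$ and $[S]\neg\theta$ are shallow.
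\item[(c)] If every relation on $D$ is definable (for example, if $D$ is finite and its elements are named), then $S$ is graceful if and only if it is bounded.
\end{enumerate}
\end{theorem}

In the proof we describe small heaps by variables. A \emph{heap variable} $e$ of size $n$ is a tuple $(x_1,r_1,\dots,x_n,r_n)$ of fresh variables. It denotes the heap with cells $x_i\mapsto r_i$, and quantification over $e$ is restricted to distinct $x_i$. For a first-order $\chi$, let $\chi@e$ result from replacing each atom $(x\pto r)$ by $\bigvee_i(x=x_i\wedge r=r_i)$. This first-order assertion says that the heap $e$ satisfies $\chi$. There is also a pure assertion $\mathit{heap}=e$, saying that the current heap is exactly $e$.

\begin{proof}
If $[S]\T$ and $[S]\neg\theta$ are shallow, then $S$ is bounded, by Theorem~\ref{thm:foot} and Lemma~\ref{lem:change}. By Lemma~\ref{lem:fo} this applies to every graceful command.

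Let $\bar x$ list the variables $X$ of $S$. Call $S$ \emph{definable on small heaps} if, for heap variables $e,e'$ of any fixed sizes, the following two conditions are first-order. The condition $\mathit{Safe}(e)$ says that $e$ is safe in the current store. The condition $\mathit{Out}(e,e',\bar x')$ says that, moreover, it has an outcome with heap $e'$ in which $\bar x$ has the values $\bar x'$. A graceful command is definable on small heaps, because
\begin{align*}
\mathit{Safe}(e)&\equiv([S]\T)@e,\\
\mathit{Out}(e,e',\bar x')&\equiv\mathit{Safe}(e)\wedge\bigl(\neg[S]\neg(\mathit{heap}=e'\wedge\bar x=\bar x')\bigr)@e,
\end{align*}
where the modal formulas are replaced by first-order equivalents. If every relation on $D$ is definable, then every command is definable on small heaps. Indeed, by {\bf C1} each of the two conditions is a finite disjunction of cases, each consisting of an equality pattern on the locations and a relation on the data.

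We now show that a bounded command that is definable on small heaps is elementary. Let $b$ serve as both bounds. By {\bf C2}, $[S]\T$ is equivalent to the first-order assertion $\alpha$ that some subheap $e$ with at most $b$ cells satisfies $\mathit{Safe}(e)$. Let $(h,s)$ be safe. We claim that its outcomes are exactly the states $(h_1\uplus(h\setminus h_0),s')$ for which there is an $h_2$ such that:
\begin{enumerate}
\item $|h_0|\le b$, $|h_1|\le2b$, and $(h_0,s)$ is safe;
\item $h_0\uplus h_2=h|_M$, where $M=\loc(h_0,s)\cup\loc(h_1,s')$;
\item $(h_1\uplus h_2,s')$ is an outcome of $(h_0\uplus h_2,s)$.
\end{enumerate}
Under the first two conditions, $f=h\setminus h_0$ and $h_2$ allocate the same locations of $M$. So by {\bf C2} the third condition holds iff $(h_1\uplus f,s')$ is an outcome of $(h,s)$. Conversely, given an outcome, choose a safe $h_0\subseteq h$ with $|h_0|\le b$. By {\bf C2} the outcome has the form $(h_1\uplus f,s')$. Here $|h_1|\le2b$, since the domain changes in at most $b$ places. Taking $h_2=f|_M$ proves the claim.

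Since $|h_2|\le|M|\le3b(k+1)+2|X|$, there are finitely many triples $j$ of sizes of $h_0,h_1,h_2$. For each $j$, the three conditions form a first-order assertion $\beta_j$ about three heap variables and the values $\bar x'$ of $\bar x$ in $s'$. Let $W_j$ clear the cells of $h_0$, write the cells of $h_1$, and assign $\bar x'$ to $\bar x$. Then \eqref{eq:elem} holds, so $S$ is elementary.

This proves (a) and (c), as elementary commands are graceful. It remains to show that $[S]p$ is shallow if $S$ is bounded and $p$ is first-order. Expand $D$ by all relations, which does not affect shallowness, and apply (c) and Lemma~\ref{lem:fo}.
\end{proof}

\subsection{Separating connectives}

The standard precondition of a mutation applies $\sep$ and $\wand$ to assertions about a single cell, and \cite{DSL} shows how to do without them. Reasoning about a procedure call applies the same connectives to the assertions of its contract. The next theorem says exactly when each of them can be eliminated.

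\begin{theorem}[Elimination of separating connectives]\label{thm:conn}
Let $k\ge2$. For an invariant predicate $\varphi$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\varphi\sep p$ is first-order definable for every first-order $p$.
\item[(ii)] $\varphi\wand p$ is first-order definable for every first-order $p$.
\item[(iii)] $\varphi$ is first-order definable and its models have bounded size.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i). Then $\varphi\equiv\varphi\sep\mathbf{emp}$ is first-order, where $\mathbf{emp}$ says that the heap is empty. Lemma~\ref{lem:change}(b) bounds its models. So (iii) holds.

Assume (ii). Let $S_\varphi$ never fail, and let the outcomes of $(h,s)$ be the states $(h\uplus g,s)$ with $g,s\models\varphi$. This is a command. In particular, $(h'\uplus f,s)$ is an outcome of $(h\uplus f,s)$ iff $(h',s)$ is an outcome of $(h,s)$ and $h'$ is disjoint from $f$, which gives {\bf C2}. Since $[S_\varphi]p\equiv\varphi\wand p$, it is graceful. Lemma~\ref{lem:change}(a), with $h=\emptyset$, gives a bound $b$ on the models of $\varphi$. So $\varphi$ is the disjunction of $\exists e\,(\mathit{heap}=e\wedge\mathit{Out}(\emptyset,e,\bar x))$ over the sizes at most $b$, and (iii) holds.

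Assume (iii), with bound $b$. Then
\begin{align*}
\varphi\sep p&\equiv\bigvee_{|e|\le b}\exists e\,(e\text{ is a subheap}\wedge\varphi@e\wedge[\text{clear }e]p),\\
\varphi\wand p&\equiv\bigwedge_{|e|\le b}\forall e\,(\text{the cells of }e\text{ are unallocated}\wedge\varphi@e\to[\text{write }e]p),
\end{align*}
where the modalities are sequences of heap clears and of heap updates. Both right-hand sides reduce to first-order assertions.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Optimality of the bound}

Fix $k$ and the number of free variables. If $[S]\T$ has quantifier rank $q\ge 1$, then Lemma~\ref{lem:fo} and Theorem~\ref{thm:foot} bound the footprint by $\tow(O(q))$. This is optimal up to the constant in the height. The idea is that a tree with $n$ nodes can list the nodes of a branch of length $n$, and so can certify membership in a tree with $2^n-1$ nodes.

\begin{theorem}[Lower bound]\label{thm:tower}
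Let $k=4$. For every $i\ge1$ there is a program $S_i$ such that $[S_i]\T$ is equivalent to a pure assertion of quantifier rank $O(i)$ with one free variable, and some safe state has no safe subheap with fewer than $\tow(i)$ cells.
\end{theorem}
\begin{proof}
Let $E(u,u')$ be $u'\ne u\wedge(u.1=u'\vee u.2=u')$. Let $T(x)$ be the set of locations $E$-reachable from $x$, including $x$, and let $V(x)$ be the set of third fields of the cells in $T(x)$. Define
\begin{align*}
\In_0(x,u)&:=(u\text{ is allocated})\wedge(u=x\vee E(x,u)),\\
G_i(x)&:=\In_i(x,x)\wedge\forall u,u'\,(\In_i(x,u)\wedge E(u,u')\to\In_i(x,u')),\\
\In_{i+1}(x,u)&:=\exists w\,\bigl(u.4=w\wedge G_i(w)\wedge\Path(\mu_{i,w},E,x,u)\bigr),
\end{align*}
where $\mu_{i,w}(a)$ is $\exists a'(\In_i(w,a')\wedge a'.3=a)$. Each level adds a constant to the quantifier rank. By Lemma~\ref{lem:path}, $\In_i(x,u)$ implies in every heap that $u$ is an allocated member of $T(x)$. So $G_i(x)$ holds iff $\In_i(x,\cdot)$ defines exactly $T(x)$. It follows that $G_{i+1}(x)$ is equivalent to:
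\begin{quote}
$(\ddagger)$ every $u\in T(x)$ is allocated, $G_i(u.4)$ holds, and $\Path$ holds from $x$ to $u$ with $V(u.4)$ as the marked set.
\end{quote}
Put $n_0=3$ and $n_{i+1}=2^{n_i}-1$, so that $n_i>\tow(i)$. By induction, $G_i(x)$ implies $|T(x)|\le n_i$: in $(\ddagger)$, every $u\in T(x)$ is reached by a path with at most $n_i$ nodes.

The formula $\Path$ in $(\ddagger)$ reads only marked cells, and if it holds they are all allocated. So a program with finitely many variables can evaluate $G_i(x)$ by following $(\ddagger)$ recursively, and it reads an unallocated cell only if $G_i(x)$ is false. Let $S_i$ do this, and fail if a size bound is exceeded or the answer is negative. Then $[S_i]\T\equiv G_i(x)$. In particular, $G_i$ is preserved under extensions of the heap.

We claim that for every nonempty set $V$ of at most $n_i$ locations there is a heap on fresh cells in which $G_i(x)$ holds, $|T(x)|=n_i$ and $V(x)=V$. Take a complete binary tree with $n_i$ nodes and root $x$. Its leaves point to themselves in the first two fields, and its third fields enumerate $V$, with repetitions. This suffices for $i=0$. For $i>0$, each branch has at most $n_{i-1}$ nodes. For each node $u$, let $u.4$ be the root of a separate heap of level $i-1$ whose set $V$ is the branch from $x$ to $u$. Then $(\ddagger)$ holds by Lemma~\ref{lem:path}, which proves the claim. Any subheap satisfying $G_i(x)$ contains $x$, and with each tree node its children. So it has at least $n_i$ cells.
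\end{proof}

\subsection{A preservation theorem}

A predicate \emph{ignores garbage} if adding garbage to a state never changes its truth value.

\begin{theorem}[Bounded depth]\label{thm:pres}
Let $P$ be an invariant shallow predicate that ignores garbage, and let $b$ be the bound of Theorem~\ref{thm:garbage}. Then $P(h,s)=P(h',s)$ whenever $h'$ agrees with $h$ on all locations that are reachable in $h$ from the variables of $P$ in at most $b$ pointer steps.
\end{theorem}
\begin{proof}
Let $B_j$ be the set of locations so reachable in at most $j$ steps, and $B_{-1}=\emptyset$. Let $M$ consist of $\loc(h,s)$ and $b+|\loc(h')|$ further locations. Take $g$ from Theorem~\ref{thm:garbage} and a certificate $K$ at $h$ with $|K|\le b$. For some $j\in\{0,\dots,b\}$, the set $K$ misses $B_j\setminus B_{j-1}$. Choose a permutation $\pi$ that fixes $B_j$ pointwise and moves the rest of $\loc(h')$ into $M\setminus(K\cup B_j)$. Then $f=h|_{K\setminus B_j}$ is garbage for $(\pi h',s)$. The heap $\pi h'\uplus f$ lies in $H(M)$ and agrees with $h$ on $K\setminus B_j$. It also agrees with $h$ on $K\cap B_j\subseteq B_{j-1}$, because those cells point only into $B_j$. Hence
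\[
P(h,s)=P(h\uplus g,s)=P(\pi h'\uplus f\uplus g,s)=P(\pi h',s)=P(h',s).\qedhere
\]
\end{proof}

A finite structure with $k$ unary partial functions can be read off a heap. Its elements are the allocated cells, and a function is defined at $u$ if the datum of $u$ says so and the corresponding field is allocated. Thus, over finite structures of partial functions, a first-order property of an element that is invariant under generated substructures depends only on a forward neighbourhood of bounded radius.

\subsection{Address arithmetic}

The restrictions on arithmetic cannot simply be dropped. If programs may compute with addresses, then a loop that reads the cells $x,x+1,\dots,y-1$ has an unbounded footprint. Yet it is safe iff every $u$ with $x\le u<y$ is allocated, which is first-order. If assertions may multiply addresses, then they can quantify over codes of finite sequences, and the safety of a list traversal becomes first-order. Coding of this kind underlies the expressiveness theorem for SL in \cite{TCA}.

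\section{Conclusion and related work}

For records with at least two pointer fields and commands without address arithmetic, we have shown that heap update and heap clear account for all graceful commands, and for all eliminable operators $\varphi\sep(\cdot)$ and $\varphi\wand(\cdot)$ with invariant $\varphi$. The bound on footprints holds for any number of pointer fields. The bound on allocation uses two fields, and it uses the standard convention that allocation may return the target of a dangling pointer. We have not characterized gracefulness for a single pointer field, or for an allocator that returns only unreferenced locations.

The notion of gracefulness for SL, and the equivalences behind the easy directions of Theorems~\ref{thm:main} and~\ref{thm:conn}, are due to de Boer, Hiep and de Gouw \cite{DSL}. Peltier \cite{Peltier} eliminates DSL modalities in the presence of a class of inductive definitions, and obtains decidability of entailment. Brochenin, Demri and Lozes \cite{BDL} show that the unrestricted separating implication has the power of weak second-order logic. Frame logic \cite{MPLM,MBCM} avoids the separating connectives by means of a support operator and recursive definitions. Theorem~\ref{thm:foot} shows that some extension of our first-order language is necessary, if preconditions of unbounded procedures are to survive framing. Footprints of local commands are studied in general by Raza and Gardner \cite{RG}.

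The closest analogue of our results is the theorem of Ajtai and Gurevich \cite{AG} that a Datalog query is first-order on finite structures only if it is bounded. It also follows from Rossman's homomorphism preservation theorem \cite{Ros08}. Neither applies to pointer programs, whose disequality tests are not preserved by homomorphisms; indeed \cite{AG} shows that boundedness fails for Datalog with inequalities. The idea of deriving a preservation theorem from a circuit lower bound is taken from Rossman \cite{Ros17}.

Lemma~\ref{lem:switch} follows the inductive scheme of \cite{FSS}. Our addition is the planting argument of Lemma~\ref{lem:plant}, which leaves the pointers among the surviving locations completely free and therefore applies to every data structure. For paths in graphs, Ajtai \cite{Ajtai} proved a lower bound with a similar tower-type dependence on the depth, which has since been greatly improved \cite{COST}. Theorem~\ref{thm:tower} shows that for general data structures the tower is unavoidable.

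Finally, Theorem~\ref{thm:pres} is a finite counterpart of the characterization of bounded formulas by Feferman and Kreisel \cite{FK}. Bogaerts, ten Cate, McLean and Van den Bussche \cite{BCMB} use compactness to obtain a bounded radius over possibly infinite structures, including structures of partial functions. They also show that the characterization fails over finite relational structures; see further \cite{BCY}. Their counterexample uses relations of unbounded out-degree. Our theorem shows that, for partial functions, the bound on the radius does hold in the finite.

\end{document}
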